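# Direct separation and optimal designs in additive regression models with many components

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a regular lattice, a tensor wavelet transform separates the components of an additive regression function exactly, but the lattice is exponentially large in the number $p$ of components. We show that, as $p\to\infty$, separation needs only about one design point per coefficient, and that aliasing can be made arbitrarily small at asymptotically no further cost. Two optimality results follow. For noiseless data, any compact class of continuous components, and $p\to\infty$ with $n/p$ fixed, $n$ function values give the same limiting worst-case error as $n$ arbitrary continuous linear functionals. For Gaussian errors and periodic Sobolev components of smoothness $\beta>1/2$, we find the exact asymptotic minimax risk over all non-random designs, when both $p$ and the effective dimension of a component tend to infinity. It is Pinsker's risk with the length of the filter capped at $n/p$.

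**Keywords:** ADDITIVE MODEL; OPTIMAL DESIGN; ALIASING; PINSKER CONSTANT; OPTIMAL RECOVERY

## 1 Introduction

Additivity is the classical way around the curse of dimensionality in regression. In the model

$$Y_t=\mu+\sum_{i=1}^p m^i(X_t^i)+U_t,\qquad t=1,\dots,n,\quad X_t^i\in[0,1], \tag{1}$$

the components can be estimated at the one-dimensional rate (Stone, 1985). For random designs, Horowitz, Klemelä and Mammen (2006) recover even the one-dimensional minimax constant of Pinsker (1980) and Nussbaum (1985). Wahl (2014) and Gregory, Mammen and Wahl (2021) give sufficient conditions for such oracle behaviour when $p$ grows.

Amato and Antoniadis (2001) drew attention to what a well chosen design can do. On a lattice, the vanishing moment of the wavelet sends different components to different tensor wavelet coefficients, so that one fast transform splits the model into $p$ univariate problems. They called this *direct separation*; see also Abramovich and Lahav (2015). A lattice of $n$ points, however, has only $n^{1/p}$ levels on each axis. The curse of dimensionality therefore returns through aliasing.

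Orthogonal arrays of strength two separate the components with far fewer runs, and they are universally optimal for a given number of levels (Cheng, 1980). Zhang, Wang, Zhang and Wang (2023) use them for additive smoothing. Like every design in which all differences between levels are estimable, they obey the bound of Rao (1947),

$$\sum_{i=1}^p(\text{number of levels of }X^i-1)\le n-1. \tag{2}$$

This suggests that $n$ runs can at best sample each component at about $n/p$ points, with the aliasing that such sampling entails.

We show that this is false when $p$ is large. A covariate may take many more levels than (2) allows, provided that the unwanted contrasts of all covariates are confounded with each other in a small subspace. The rest of the sample is then free for the wanted coefficients.

For noiseless data, this makes function values asymptotically as powerful as arbitrary linear measurements, for every compact class of continuous components, when $p\to\infty$ and $n/p$ is fixed. The closest results we know are those of Krieg and Ullrich (2021) and Dolbeault, Krieg and Ullrich (2023). They need no additive structure, but they concern $L^2$ loss, require summability of the widths, and hold up to constants.

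For Gaussian errors and periodic Sobolev balls we obtain the exact minimax risk over non-random designs, as $p$ and the effective dimension of a component tend to infinity. In this regime the univariate constant is attainable if and only if the coefficients retained by the $p$ Pinsker filters number at most $(1+o(1))n$.

Section 2 gives the basic construction and the noiseless theorem. Section 3 treats noisy data, and Section 4 compares the results with classical designs. Assumptions and proofs are collected in the Appendix.

## 2 Direct separation beyond orthogonal arrays

### 2.1 One contrast for each component

A *$q$-point contrast* is a functional

$$c(f)=\frac1{2q}\sum_{j=1}^q\{f(a_j)-f(b_j)\},$$

where the nodes $a_j,b_j$ are arbitrary and may be repeated. In this subsection the covariates may take values in any sets.

We index the runs by an auxiliary lattice $\{0,1\}^J$. Its tensor Haar transform is the Walsh–Hadamard transform of factorial analysis (Yates, 1937). As in Addelman (1962), a factor with many levels is represented by a subspace of $\mathbb F_2^J$. Classically these subspaces meet only at zero. We let them overlap heavily and ask only that each own one vector belonging to no other.

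**Theorem 1**
*Let the errors be independent $N(0,\sigma^2)$, $\sigma\ge0$. Let $J,D,w_0,w_1$ be positive integers such that $w_0\le w_1\le\min(J,2w_0-1)$ and*

$$2^{D-1}\sum_{j=0}^{w_1-w_0}\binom{w_1}{j}<2^{w_0}. \tag{3}$$

*Put $n=2^J$ and $q=2^{D-1}$, and let $p\le\sum_{w=w_0}^{w_1}\binom Jw$.*

*(a) For any $q$-point contrasts $c^1,\dots,c^p$ there are a design of $n$ runs and linear statistics $\hat c^i$ such that, for all $\mu,m^1,\dots,m^p$, the errors $\hat c^i-c^i(m^i)$ are independent $N(0,\sigma^2/n)$. All the $\hat c^i$ are computed in $O(n\log n)$ operations.*

*(b) As $J\to\infty$, one may take simultaneously $p=(1-o(1))n$ and $q=n^{1/2-o(1)}$, or any smaller power of two for $q$.*

**Remark 1**
Let $\psi$ be an integrable wavelet with zero integral. Take for $a_j$ and $b_j$ the quantiles of order $(j-\frac12)/q$ of its normalized positive and negative parts. Integration by parts gives

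$$\Big|\,\|\psi\|_1\,c(m^i)-\int\psi\, m^i\Big|\le \|\psi\|_1\,\frac{\mathrm{TV}(m^i)}{2q}.$$

For the sizes in (b), any $K$ wavelet coefficients of every component are thus obtained from $(1+o(1))Kp$ runs. The bias is at most $p^{-1/2+o(1)}\|\psi\|_1\mathrm{TV}(m^i)$, whatever the other components may be.

**Remark 2**
Unbiased estimation of $p$ nonzero contrasts requires $n\ge p$. The exponent $1/2$ is also best possible among subspace constructions. Suppose that $C_1,\dots,C_p\subset\mathbb F_2^J$ have dimension $D$, and that $u_i\in C_j$ exactly when $i=j$. The indicators of the $C_i$ are then linearly independent polynomials of degree at most $J-D$ over $\mathbb F_2$. Hence $p\le\sum_{j\le J-D}\binom Jj$, and $p=n^{1-o(1)}$ forces $D\le(\frac12+o(1))J$.

### 2.2 Noiseless data

Let $\sigma=\mu=0$. Let $F$ be a class of components and $\|\cdot\|$ a norm. The error of an information map $\mathcal N:F^p\to\mathbb R^n$ is

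$$e(\mathcal N)=\inf_A\ \sup_{f\in F^p}\ \frac1p\sum_{i=1}^p\|A^i(\mathcal Nf)-f^i\|^2,$$

the infimum being over all reconstruction maps $A$. Let $e^{\rm val}(n,p)$ be the infimum of $e(\mathcal N)$ over designs, that is, over the maps $\mathcal Nf=(\sum_if^i(X^i_t))_{t\le n}$. Let $e^{\rm lin}(n,p)$ be the infimum over all continuous linear maps $C[0,1]^p\to\mathbb R^n$.

**Theorem 2**
*Let $F$ be a compact subset of $C[0,1]$ whose elements have integral zero, and let $\|\cdot\|$ be dominated by the uniform norm. Then, for every $\nu>0$,*

$$\lim_{p\to\infty}e^{\rm val}(\lfloor\nu p\rfloor,p)=\lim_{p\to\infty}e^{\rm lin}(\lfloor\nu p\rfloor,p)=\inf_{g\ge1}e^{\rm lin}(\lfloor\nu g\rfloor,g).$$

No convexity, Hilbert structure or decay of widths is required. For $p=1$ the two kinds of information can have different rates, as in Example 2 below. The saving from solving many problems at once recalls Uhlig's (1974) mass production theorem for Boolean circuits.

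## 3 Optimal designs for noisy data

In Remark 1 each coefficient has its own runs. For full efficiency under noise, almost every run must serve many coefficients at once. We achieve this for the trigonometric basis.

From now on the components are periodic. We write $\theta_k\in\mathbb C^p$ for the vector of their $k$th Fourier coefficients, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm.

### 3.1 Suppressing aliases

**Theorem 3**
*Let the errors be independent $N(0,\sigma^2)$, and fix $\delta>0$ and integers $1\le N<Q$. For every sufficiently large $p$ there is an integer $p'\in[p,(1+\delta)p]$ with the following property. For each integer $R\ge2N+1$ there are a design of $n=Rp'$ runs and linear statistics $\hat\theta_k=\overline{\hat\theta_{-k}}$, $1\le|k|\le N$, such that, for all continuous components with absolutely convergent Fourier series:*

*(a) $\displaystyle\sum_{1\le|k|\le N}|\mathbb E\hat\theta_k-\theta_k|\le2\sum_{|k|>Q}|\theta_k|$;*

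*(b) the vectors $\hat\theta_k-\mathbb E\hat\theta_k$, $1\le k\le N$, are independent and circular complex Gaussian, with covariance at most $(1+\delta)(\sigma^2/n)I$.*

With $2N+1$ equispaced levels, frequency $N+1$ is already aliased with frequency $-N$. Theorem 3 uses essentially the same number of runs per component, and moves the first alias beyond any prescribed $Q$.

The design is a Kronecker sum of arrays of Paley (1933) type, developed cyclically as in Bose and Bush (1952). There is one array for each unwanted frequency. It has rank one at that frequency and is nearly orthogonal at all the wanted ones.

### 3.2 The exact minimax risk

Put $|f|_\beta^2=\sum_k(2\pi|k|)^{2\beta}|f_k|^2$, where the $f_k$ are the Fourier coefficients of $f$. Let $W(\beta,L)$ be the set of continuous periodic functions with integral zero and $|f|_\beta\le L$. Define

$$\mathcal R(n,p,\sigma)=\inf_{\text{designs}}\ \inf_{\hat m}\ \sup_{\mu\in\mathbb R,\ m^i\in W(\beta,L)}\ \frac1p\sum_{i=1}^p\mathbb E\|\hat m^i-m^i\|^2,$$

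where the designs are non-random and the estimators arbitrary. Set $\varepsilon^2=\sigma^2/n$ and

$$\varphi(K)=L^2(\pi K)^{-2\beta}+c_\beta\,\varepsilon^2K,\qquad c_\beta=\int_0^1(1-u^\beta)^2du=\frac{2\beta^2}{(\beta+1)(2\beta+1)}.$$

The minimum of $\varphi$ is Pinsker's univariate risk. It is attained at

$$K_P=\left\{\frac{(\beta+1)(2\beta+1)L^2}{\beta\pi^{2\beta}\varepsilon^2}\right\}^{1/(2\beta+1)},$$

and we put $K_P=\infty$ if $\sigma=0$. The effective dimension of a component is $K_n=\min(K_P,n/p)$.

**Theorem 4**
*Fix $\beta>1/2$ and $L>0$. Let the errors be independent $N(0,\sigma^2)$, where $\sigma\ge0$ may vary with $n$. If $p\to\infty$ and $K_n\to\infty$, then*

$$\mathcal R(n,p,\sigma)=(1+o(1))\min_{0<K\le n/p}\left\{L^2(\pi K)^{-2\beta}+c_\beta\frac{\sigma^2K}{n}\right\}=(1+o(1))\,\varphi(K_n).$$

No relation between the growth of $p$ and that of $K_n$ is imposed.

**Remark 3**
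Under these assumptions, let $\sigma>0$ and $x=pK_P/n$. The ratio of the additive minimax risk to the univariate one is asymptotic to

$$1\quad\text{if }x\le1,\qquad\qquad \frac{x^{2\beta}+2\beta/x}{2\beta+1}\quad\text{if }x>1.$$

Thus ignorance of the other components costs nothing exactly when $\limsup x\le1$.

The upper bound comes from applying Theorem 3 on short arcs. Fix $\delta\in(0,1/10)$. Choose an even $C^\infty$ function $\lambda$ with values in $[0,1]$, supported in $[-1,1]$ and equal to 1 near zero, such that

$$1-\lambda(u)\le(1+\delta)|u|^\beta,\qquad \int_0^1\lambda^2\le c_\beta+\delta. \tag{4}$$

A close smooth majorant of $(1-(1+\delta)|u|^\beta)_+$ will do.

Take large fixed integers $N<Q$. Let $B$ be the largest odd integer not exceeding $(1-5\delta)K_n/(2N)$, and put $h=1/B$ and $H=h/(1-3\delta)$. For $0\le b<B$, define a continuous periodic map $\Phi_b$ by

$$\Phi_b(z)=bh+H(z-\delta),\qquad 0\le z\le1-\delta,$$

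and by a linear return to $\Phi_b(0)$ on $[1-\delta,1]$. Its values are read modulo 1. The images of $[\delta,1-2\delta)$ tile the circle.

**Algorithm 1**

*Step 1.* Absorb constants in $\mu$, so that $m^i(0)=0$. For each $b\neq0$, estimate the values $m^i(bh)$ by the largest design of Theorem 1 with at most $\delta n/B$ runs. Let $\tilde m^i$ be the trigonometric interpolant of degree less than $B/2$, with $\tilde m^i(0)=0$. Subtract this fit from all other observations, whose components become $r^i=m^i-\tilde m^i$.

*Step 2.* For each $b$, use another such design to estimate $q^{-1}\sum_{j=1}^q r^i(\Phi_b(j/q))$, where $q>Q$ is a fixed power of two. Call the resulting vector $\hat\theta_{b,0}$.

*Step 3.* For each $b$, take the largest design of Theorem 3 with at most $(1-2\delta)n/B$ runs, and apply $\Phi_b$ to all its coordinates. This gives estimates $\hat\theta_{b,k}$ of the Fourier coefficients of $r\circ\Phi_b$.

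*Step 4.* For $\delta\le z<1-2\delta$, put

$$\hat m(\Phi_b(z))=\tilde m(\Phi_b(z))+\sum_{|k|\le N}\lambda(k/N)\,\hat\theta_{b,k}\,e^{2\pi\mathrm ikz}.$$

Finally, centre each component.

All design points are fixed in advance, and the estimator is linear. Both depend on $\beta$, $L$ and $\sigma$.

### 3.3 Random design

Independent uniform covariates are orthogonal on average. This is not enough to reach the threshold of Remark 3.

**Theorem 5**
*Fix $\beta>1/2$ and $L,\sigma,\alpha>0$, and suppose that $\alpha n/K_P\le p\le n$. Let the design points be independent and uniform on $[0,1]^p$, and let the errors be independent $N(0,\sigma^2)$ and independent of the design. Then the minimax risk per component over $W(\beta,L)^p$ is at least $(1+c-o(1))\varphi(K_P)$, where $c>0$ depends only on $\alpha$ and $\beta$.*

## 4 Comparison with classical designs

**Example 1** When $w_0=w_1=D$, the factors in Theorem 1 correspond to the $D$-element subsets of $\{1,\dots,J\}$, which form an antichain (Sperner, 1928). Table 1 takes $D=J/2$. The orthogonal array estimates every contrast of a few factors. The new design estimates one prescribed contrast of many more, with the same variance.

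| Runs | Levels per factor | Factors allowed by (2) | Factors in Theorem 1 |
|---|---|---|---|
| 64 | 8 | 9 | 20 |
| 1024 | 32 | 33 | 252 |
| $2^{20}$ | 1024 | 1025 | 184756 |

Table 1: Number of components that can be separated.

**Example 2** For $1<a<2$, take $L^2$ loss, no noise, and the spatially inhomogeneous class

$$F=\Big\{f:\ \int f=0,\ \|f\|_a+\|f''\|_a\le1\Big\}.$$

Its $K$th Gelfand width in $L^2$ is $O(K^{-2})$ (Kashin, 1977; Pinkus, 1985, Chapter VII). Theorem 2 therefore gives $\lim_pe^{\rm val}(Kp,p)=O(K^{-4})$.

In a design of $Kp$ runs satisfying (2), at least half of the covariates have at most $2K+1$ levels. Each of them misses a centred bump in $F$ with width of order $1/K$ and squared norm of order $K^{-5+2/a}$. Lattices and orthogonal arrays of strength two are thus worse than the optimum by a factor of order at least $K^{2/a-1}$.

Theorem 1 applies at moderate sizes. Theorems 2–4 are limit theorems, and our constructions approach these limits only for very large $p$. We do not determine the optimal constant for bounded $p$, or for randomized or sequential designs.

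## Appendix

For reference, the assumptions are as follows.

**Assumption A.1** The $U_t$ are independent $N(0,\sigma^2)$, with $\sigma\ge0$.

**Assumption A.2** (Theorem 2) The class $F\subset C[0,1]$ is compact, its elements have integral zero, and the norm is dominated by the uniform norm.

**Assumption A.3** (Theorems 4 and 5) Each $m^i$ belongs to $W(\beta,L)$, with $\beta>1/2$ and $L$ fixed.

**Assumption A.4** (Theorem 4) The design is non-random, $p\to\infty$ and $K_n\to\infty$.

### Proof of Theorem 1

Index the factors by distinct vectors $u\in\mathbb F_2^J$ of Hamming weight $|u|\in[w_0,w_1]$. Put $d=w_1-w_0+1\le w_0$.

For each $u$ we construct a $D$-dimensional subspace $C_u$ that contains $u$, is supported in the support of $u$, and has no nonzero vector of weight less than $d$. This is the Gilbert–Varshamov argument. Start from $\{0,u\}$. While the dimension is less than $D$, condition (3) shows that the balls of radius $d-1$ around the current subspace do not cover all $2^{|u|}$ available vectors. Adjoin an uncovered vector and continue.

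If $v\in C_u$ and $v\ne u$, then

$$|v|=|u|-|u+v|\le w_1-d<w_0.$$

So $C_u$ contains the index of no other factor.

Index the runs by $t\in\mathbb F_2^J$. The restriction of the linear form $\langle t,\cdot\rangle$ to $C_u$ takes $2q$ values, equally often. Label the $q$ restrictions that vanish at $u$ by the nodes $a_j$ of $c^u$, and the others by the nodes $b_j$. Let $X_t^u$ be the label.

The Walsh expansion of $t\mapsto m^u(X_t^u)$ involves only frequencies in $C_u$, and its coefficient at $u$ is $c^u(m^u)$. Neither the constant nor any other component contributes at $u$. Hence

$$\hat c^u=\frac1n\sum_t(-1)^{\langle t,u\rangle}Y_t$$

is unbiased. Orthogonality of the Walsh functions gives the law of the errors, and the fast transform gives the cost.

For (b), take $w_0=\lceil J/2-J^{2/3}\rceil$ and $w_1=\lfloor J/2+J^{2/3}\rfloor$. By Hoeffding's inequality, at least $n(1-2e^{-2J^{1/3}})$ indices are available. The sum in (3) is at most $(J+1)^{2J^{2/3}}$. So (3) holds for all $D$ up to $J/2-O(J^{2/3}\log J)$. ∎

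### Proof of Theorem 2

Since $e^{\rm lin}\le e^{\rm val}$, it suffices to show that, for each $g$,

$$\limsup_p e^{\rm val}(\lfloor\nu p\rfloor,p)\le e^{\rm lin}(\lfloor\nu g\rfloor,g).$$

Fix $\delta\in(0,1)$. Fix a continuous linear map $\mathcal N$ on $C[0,1]^g$ with $k=\lfloor\nu g\rfloor$ coordinates, and a reconstruction $A$ with worst-case error $e$. Give $C[0,1]^g$ the norm $(g^{-1}\sum_j\|f^j\|^2)^{1/2}$.

*Approximate data suffice.* By compactness, each $y\in\mathcal N(F^g)$ has an open neighbourhood $V_y$ whose preimage in $F^g$ lies within distance $\delta$ of the fibre over $y$. By Lebesgue's number lemma there is $\eta>0$ such that every subset of $\mathcal N(F^g)$ of diameter at most $2\eta$ lies in some $V_y$.

If $\mathcal Nf$ is known to within $\eta$, we can therefore name a $y$ with $\mathcal Nf\in V_y$. The reconstruction $A(y)$ then has squared error at most $(\sqrt e+\delta)^2$.

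*Contrasts give approximate data.* Each coordinate of $\mathcal N$ has the form $\sum_j\int f^j\,d\rho_j$, with finite signed measures $\rho_j$. Since $\int f^j=0$, we may assume that each $\rho_j$ has total mass zero. Write $\rho_j=V(\rho_j^+-\rho_j^-)$, with a common constant $V$ and probability measures $\rho_j^\pm$, not necessarily mutually singular.

Replace each $\rho_j^\pm$ by the empirical measure of $q$ equally spaced quantiles. As $q\to\infty$, the integrals converge uniformly on the compact set $F$. So, for a large power of two $q$, the vector $\mathcal Nf$ is within $\eta$ of a vector of multiples of $k$ $q$-point contrasts of the function $\sum_jf^j(x^j)$ on $[0,1]^g$.

*Counting runs.* Treat each group of $g$ components as one factor with levels in $[0,1]^g$. Fix $J$ so large that Theorem 1 handles $p_J\ge(1-\delta)2^J$ factors with this $q$. A batch of $gp_J$ components then needs $k2^J$ runs, during which all other covariates are held constant.

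Use $\lfloor p/(g2^J)\rfloor$ batches. They take at most $\lfloor\nu p\rfloor$ runs and cover a fraction at least $1-\delta-o(1)$ of the components. Estimate the remaining components by a fixed element of $F$. The limiting error is at most $(\sqrt e+\delta)^2+\delta\,\mathrm{diam}(F)^2$. Let $\delta\to0$, and optimize over $\mathcal N$ and $A$. ∎

### Proof of Theorem 3

Put $s=Q-N$. By the prime number theorem for arithmetic progressions, there are primes $\ell\equiv1\pmod{Q!}$ with $\ell^s\ge p$ and $\ell^s/p\to1$. Put $p'=(\ell+1)^s$. After adding zero components, we may index the factors by $i\in\mathbb F_\ell^s$.

*One array.* For $N<M\le Q$, let $\chi_M$ be a multiplicative character of $\mathbb F_\ell$ of order exactly $M$. For $t\in\mathbb F_\ell\cup\{\infty\}$ and $i\in\mathbb F_\ell$, define $\xi_M(t,i)$ modulo 1 by

$$e^{2\pi\mathrm i\xi_M(t,i)}=\begin{cases}\chi_M(t-i),&t\notin\{i,\infty\},\\ 1,&\text{otherwise.}\end{cases}$$

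Let $A_{M,k}$ be the $(\ell+1)\times\ell$ matrix with entries $e^{2\pi\mathrm ik\xi_M(t,i)}$. Let $P$ be the orthogonal projection of $\mathbb C^{\ell+1}$ that removes the mean.

If $M$ divides $k$, all entries equal 1, and $PA_{M,k}=0$.

Otherwise $\chi=\chi_M^k$ is nontrivial. Let $\Gamma$ be $A_{M,k}$ with the entries $t=i$ replaced by zero. With $\chi(0)=0$, we have $\sum_t\bar\chi(t-i)\chi(t-j)=-1$ for $i\ne j$, so $\Gamma^*\Gamma=\ell I$. Every column of $\Gamma$ sums to 1, so $\|(I-P)\Gamma\|_{\rm op}\le1$. Also $\|A_{M,k}-\Gamma\|_{\rm op}=1$. Hence

$$\text{all singular values of }PA_{M,k}\text{ lie in }[\sqrt\ell-2,\sqrt\ell+2]. \tag{5}$$

*The design.* Index the runs by $y\in\{0,\dots,R-1\}$ and $t\in(\mathbb F_\ell\cup\{\infty\})^s$, and put

$$X^i_{y,t}=\frac yR+\sum_{M=N+1}^Q\xi_M(t_M,i_M)\pmod 1.$$

For $1\le|k|\le N$, the vector $Z_k=(R^{-1}\sum_ye^{-2\pi\mathrm iky/R}Y_{y,t})_t$ has mean

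$$\sum_{k'\equiv k\ (\mathrm{mod}\ R)}\Big(\bigotimes_MA_{M,k'}\Big)\theta_{k'}.$$

As $N<R/2$, the centred vectors $Z_k-\mathbb EZ_k$, $1\le k\le N$, are independent and circular Gaussian, with covariance $(\sigma^2/R)I$.

No $M$ divides such a $k$, so we may define

$$\hat\theta_k=\Big(\bigotimes_M(A_{M,k}^*PA_{M,k})^{-1}A_{M,k}^*P\Big)Z_k.$$

In its mean, the term $k'=k$ contributes $\theta_k$. Every other $k'$ satisfies $|k'|>N$, and there are two cases.

- If $|k'|\le Q$, the tensor factor $M=|k'|$ vanishes.
- If $|k'|>Q$, then by (5) the matrix multiplying $\theta_{k'}$ has norm at most $\{(\sqrt\ell+2)/(\sqrt\ell-2)\}^s$, which is at most 2 for large $p$.

Distinct $k$ have distinct residues modulo $R$, and (a) follows. By (5), the covariance of $\hat\theta_k$ is at most $\sigma^2R^{-1}(\sqrt\ell-2)^{-2s}I$. This gives (b). ∎

### Proof of Theorem 4: upper bound

Write $K=K_n$ and $\rho=\varphi(K)$. We regard $m$, $r$ and $\hat m$ as $\mathbb R^p$-valued functions. Centring cannot increase the error, so we use the normalization $m(0)=0$.

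Constants $C$ may depend on $\beta,L,\delta,\lambda$, but not on $N,Q,n,p,\sigma$. We choose $N\ge\delta^{-2}$ large, then $Q$ large, and then let $n\to\infty$.

*Sizes and variances.* We have $n/B\ge2Np/(1-5\delta)$. Each design in Steps 1 and 2 has at least $\delta n/(2B)\ge2p$ runs, so Theorem 1(b) applies. Each quantity estimated there is twice a contrast with all $b_j=0$. Its variance is at most

$$v=\frac{8\sigma^2B}{\delta n}\le4\delta\,\varepsilon^2K.$$

In Step 3,

$$R=\Big\lfloor\frac{(1-2\delta)n}{Bp'}\Big\rfloor\ge\lfloor2N(1+\delta)\rfloor\ge2N+1,\qquad Rp'\ge(1-3\delta)\frac nB.$$

So Theorem 3 applies. Conditionally on Step 1, the variance of $\hat m^i(x)$ is, for every $x$, at most

$$v+\frac{(1+\delta)\sigma^2B}{(1-3\delta)n}\sum_{1\le|k|\le N}\lambda(k/N)^2\le(c_\beta+O(\delta))\,\varepsilon^2K. \tag{6}$$

*The residual.* Put $\gamma=\min(\beta,1)$ and $\|r\|_{\gamma,h}^2=\sum_k(1+h^2k^2)^\gamma|r_k|^2$.

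Interpolation at $B$ points discards the frequencies $|k|>B/2$, and adds $\sum_{l\ne0}\theta_{k+lB}$ to each remaining coefficient. By Cauchy–Schwarz and $\beta>1/2$, the squared $\|\cdot\|_{\gamma,h}$ norm of this error is at most $Ch^{2\beta}|m|_\beta^2$. By the discrete Parseval identity, the interpolated noise contributes at most $2pv$ in expectation. Since $h\le CN/K$,

$$\mathbb E\|r\|_{\gamma,h}^2\le CN^{2\beta}p\rho. \tag{7}$$

Let $G_b=r\circ\Phi_b$, with Fourier coefficients $G_{b,k}$. Then

$$H\sum_b\sum_k(1+k^2)^\gamma|G_{b,k}|^2\le C\|r\|_{\gamma,h}^2. \tag{8}$$

For exponents 0 and 1 in place of $\gamma$, this is a change of variables: the absolute slopes of $\Phi_b$ lie between $H$ and $H/\delta$, and each point lies in the range of at most two of the $\Phi_b$. Interpolation between weighted $\ell^2$ spaces gives the intermediate exponents.

*Comparison with a global filter.* Let $\Lambda$ multiply the $k$th Fourier coefficient by $\lambda(kH/N)$. Let $\kappa$ be the inverse Fourier transform of $\lambda$, a Schwartz function. For $x=\Phi_b(z)$ with $\delta\le z<1-2\delta$,

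$$\Lambda r(x)=\int\kappa(u)\,r(x-Hu/N)\,du,$$

$$\sum_k\lambda(k/N)G_{b,k}e^{2\pi\mathrm ikz}=\int\kappa(u)\,G_b(z-u/N)\,du.$$

The two integrands coincide for $|u|\le\delta N$. By Minkowski's inequality, the two functions of $x$ differ in $L^2$ by at most $C\omega_N\|r\|$, where $\omega_N=\int_{|u|>\delta N}|\kappa|$.

The conditional bias of $\hat\theta_{b,0}$ as an estimate of $G_{b,0}$ is $\sum_{l\ne0}G_{b,lq}$. With Theorem 3(a), the sum of the norms of all conditional biases in block $b$ is at most

$$3\sum_{|k|>Q}|G_{b,k}|\le CQ^{1/2-\gamma}\Big\{\sum_k(1+k^2)^\gamma|G_{b,k}|^2\Big\}^{1/2}.$$

By (8), the conditional mean of $\hat m$ is therefore $\tilde m+\Lambda r+\Delta$, where

$$\|\Delta\|\le C(\omega_N+Q^{1/2-\gamma})\|r\|_{\gamma,h}.$$

Now $N^\beta\omega_N\to0$ and $\gamma>1/2$. By (7), we can choose $N$ and then $Q$ so that $\mathbb E\|\Delta\|^2\le\delta^2p\rho$.

For large $N$, the multiplier of $\Lambda$ equals 1 on $|k|<B/2$. Hence $\tilde m+\Lambda r=\Lambda m$. By (4), for large $n$,

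$$\|\Lambda m-m\|\le(1+\delta)(2\pi N/H)^{-\beta}|m|_\beta\le(1+O(\delta))\sqrt p\,L(\pi K)^{-\beta}.$$

Together with (6), this gives $\limsup\mathcal R/\rho\le1+O(\delta)$, with an implied constant depending only on $\beta$. Let $\delta\to0$. ∎

### Proof of Theorem 4: lower bound

Suppose first that $\sigma>0$. For $E>0$, put

$$\Pi(E)=\min_{K>0}\{E(\pi K)^{-2\beta}+c_\beta\varepsilon^2K\},$$

with minimizer $K(E)$, and put $\Pi(0)=0$. The function $\Pi$ is a positive multiple of $E^{1/(2\beta+1)}$. Direct calculation gives, at $K=K(E)$,

$$\Pi'(E)=(\pi K)^{-2\beta},\quad \Pi(E)=\varepsilon^2K\!\int_0^1\!(1-u^\beta)\,du,\quad E=(\pi K)^{2\beta}\varepsilon^2K\!\int_0^1\!u^\beta(1-u^\beta)\,du. \tag{9}$$

The next lemma is Pinsker's argument, adapted to an arbitrary design.

**Lemma 1**
*Let $\delta\in(0,1)$, $0<E\le L^2$ and $|g|_\beta\le L$. There is a prior on centred trigonometric polynomials $f$, supported on $\{|f|_\beta^2\le(1+\delta)E,\ |\langle f,g\rangle_\beta|\le\delta L^2\}$, whose Bayes risk in univariate regression on any $n$ points is at least $(1-\delta)\Pi(E)-C_{\beta,\delta}\,\varepsilon^2$.*

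*Proof.* By (9), the claim is trivial when $K=K(E)$ is bounded, so we may let $K\to\infty$. For $\delta K/8\le k<K/2$, give $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$ independent centred Gaussian coefficients of variance

$$\tau_k^2=\varepsilon^2\{(K/2k)^\beta-1\}. \tag{10}$$

The posterior variance of a coefficient with design column $z$ is at least $(\tau_k^{-2}+|z|^2/\sigma^2)^{-1}$. The squared norms of the cosine and sine columns sum to $2n$. By convexity, the Bayes risk is at least

$$2\sum_k(\tau_k^{-2}+\varepsilon^{-2})^{-1}=\varepsilon^2K\Big\{\int_{\delta/4}^1(1-u^\beta)\,du+o(1)\Big\}\ge\Big(1-\frac{3\delta}4-o(1)\Big)\Pi(E).$$

By (9), $\mathbb E|f|_\beta^2\le(1+o(1))E$ and $(2\pi k)^{2\beta}\tau_k^2=O(E/K)$. By Chebyshev's inequality, both constraints hold with probability tending to one.

Condition the prior on these constraints. On its support $\|f\|^2=O(\varepsilon^2K)$, and the same bound holds for its posterior mean. Under the Gaussian prior, $\mathbb E\|f\|^4=O(\varepsilon^4K^2)$. Use the conditioned posterior mean as an estimator under the Gaussian prior. Cauchy–Schwarz then shows that conditioning lowers the Bayes risk by at most $o(\varepsilon^2K)$. ∎

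*A function invisible to the design.* Fix any design. Let $\mathcal K$ be the space of $p$-tuples $g$ of centred trigonometric polynomials of degree at most $n+p$ such that $\sum_ig^i(X_t^i)=0$ for all $t$. Maximize

$$\Psi(g)=\sum_i\{\|g^i\|^2+\Pi(L^2-|g^i|_\beta^2)\}$$

over the compact set of $g\in\mathcal K$ with all $|g^i|_\beta\le L$.

At a maximizer, all $s_i=|g^i|_\beta^2$ are less than $L^2$. Otherwise, replacing $g$ by $(1-t)g$ would gain a multiple of $t^{1/(2\beta+1)}$ and lose only $O(t)$.

Put $K_i=K(L^2-s_i)$ and $\eta_i=(\pi K_i)^{-2\beta}$. Differentiating along $g$ gives $\sum_i\|g^i\|^2=\sum_i\eta_is_i$, and therefore

$$\Psi(g)=\sum_i\varphi(K_i).$$

Next let $w\in\mathcal K$ satisfy $\langle w^i,g^i\rangle_\beta=0$ for all $i$. The second derivative along $w$ gives

$$\sum_i(\|w^i\|^2-\eta_i|w^i|_\beta^2)\le0.$$

Such $w$ form a subspace of codimension at most $n+p$ among all the tuples of polynomials. The displayed form is positive definite on the tuples whose $i$th component has only frequencies below $K_i/2$. That space must therefore have dimension at most $n+p$. Component $i$ contributes at least $\min\{K_i-2,\,2(n+p)\}$ to its dimension. Hence $\sum_iK_i\le n+3p$.

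Since $\varphi$ is convex and $n/p\to\infty$,

$$\Psi(g)\ge p\min_{K\le n/p+3}\varphi(K)=(1-o(1))\,p\,\varphi(K_n). \tag{11}$$

*The prior.* Let $\mu=0$ and $m^i=\zeta g^i+f^i$. Here $\zeta$ is a uniform sign, $f^i$ has the prior of Lemma 1 for $E=L^2-s_i$ and $g^i$, and all these variables are independent. Then $|m^i|_\beta^2\le(1+3\delta)L^2$.

The data do not depend on $\zeta$. So the total Bayes risk is $\sum_i\|g^i\|^2$ plus the Bayes risk for the $f^i$. The risk for $f^i$ can only decrease when the other $f^j$ are revealed. By Lemma 1, the total is at least

$$(1-\delta)\Psi(g)-C_{\beta,\delta}\,p\,\varepsilon^2.$$

As $K_n\to\infty$, we have $\varepsilon^2=o(\varphi(K_n))$. Apply the argument with $L^2/(1+3\delta)$ in place of $L^2$, use (11), and let $\delta\to0$. All bounds are uniform in the design.

If $\sigma=0$, construct $g$ with an auxiliary $\varepsilon>0$ and use the prior $\pm g$. Its total risk is

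$$\sum_i\|g^i\|^2\ge pL^2\{\pi(n/p+3)\}^{-2\beta}-p\,\Pi(L^2).$$

Let $\varepsilon\to0$. ∎

### Proof of Theorem 5

Take $\delta<1/2$, $E=(1-\delta)L^2$ and $K=K(E)$. Give the components independent Gaussian priors (10). By the exponential inequality for weighted chi-squared sums, each leaves $W(\beta,L)$ with probability at most $e^{-c_\delta K}$. Since $K\asymp n^{1/(2\beta+1)}$ and $p\le n$, all belong to it with probability tending to one. As in Lemma 1, it suffices to bound the Gaussian Bayes risk.

Consider one coefficient of $m^i$, with frequency $k$ and design column $z$. Reveal all other coefficients, except those of the components $j\ne i$ with frequencies in $[K/8,K/4]$. Given the design, these contribute a Gaussian vector whose covariance $S$ is independent of $z$.

Since $\mathbb Ezz^T=I$, Jensen's inequality bounds the expected posterior variance from below by

$$\{\tau_k^{-2}+\mathbb E\operatorname{tr}(\sigma^2I+S)^{-1}\}^{-1}.$$

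Put $x=pK/n\ge\alpha/2$. The diagonal entries of $S$ are constant and of order $x\sigma^2$. The other entries are centred, with variance of order $x\sigma^4/n$. The implied constants depend only on $\beta$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{tr}\{S(\sigma^2I+S)^{-1}\}\ge\frac{(\operatorname{tr}S)^2}{\mathbb E\operatorname{tr}\{S(\sigma^2I+S)\}}\ge\frac{c'nx}{1+x}.$$

Hence $\mathbb E\operatorname{tr}(\sigma^2I+S)^{-1}\le\vartheta\varepsilon^{-2}$, where $\vartheta\in(0,1)$ depends only on $\alpha$ and $\beta$. Summing over the coefficients, the risk per component is at least

$$\varepsilon^2K\left\{\int_{\delta/4}^1\frac{1-u^\beta}{u^\beta+\vartheta(1-u^\beta)}\,du+o(1)\right\}.$$

As $\delta\to0$, the integral tends to a value strictly greater than $\int_0^1(1-u^\beta)\,du$. Comparison with (9) completes the proof. ∎
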